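# Exact Thresholds for Self-Identification by Knowing Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truthful machine that knows it is truthful cannot know which machine it is (Reinhardt), yet it can know that it is some machine (Carlson). How close can it come to knowing which? We consider trial-and-error procedures whose changes of mind are counted down from an ordinal $\alpha$, in the standard notation. We find the least $\alpha$ for which a machine can know, at every level of iterated knowledge, that such a procedure converges to a code for its $\Pi_1$ knowledge. For a machine with $d\le\omega$ levels of knowledge of its own factivity, the answer is $d$. For a machine that knows the S4 axioms of Epistemic Arithmetic, the answer is exactly $\varepsilon_0$, and such a machine cannot know even a numerical upper bound on its code. These thresholds are the same over every recursively enumerable generic background theory. In particular, Carlson's consistency theorem holds over all such backgrounds, although it fails over some closed generic ones.

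## 1 Introduction

Results about mechanical knowledge tend to come in pairs: an assumption is shown to be paradoxical, and a weakening of it is shown to be safe. Reinhardt [15] proved that a machine which knows its own factivity, the schema $\mathrm K\varphi\to\varphi$, cannot know its own code. Carlson [6] proved that such a machine can know that it has some code. Alexander [1] showed that a machine can know its exact code if it need not know its own factivity.

Alexander and Pedersen [4] argue that results of this kind should not hinge on a traditional choice of background axioms. They propose to state them over all *generic* theories, those which stay true however the agent's knowledge grows. They carry this out for a propositional Knower Paradox and name a generalization of Carlson's theorem as the next task.

These results leave open the ground between knowing *that* one has a code and knowing *which* code one has. A machine ignorant of its program might still hope to know that the program is shorter than $10^{100}$ bits, or that some method of conjecture and retraction will eventually settle on it. Such methods are the trial-and-error procedures of Putnam [14]. They have a standard scale [9]: a procedure has bound $\alpha$ if it carries a counter which starts at the ordinal $\alpha$ and drops at every change of mind. Knowing one's code outright is the case $\alpha=0$.

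Our main result, Theorem 9, locates the onset of paradox on this scale. The table gives the least $\alpha$ for which a machine can know, at every level, that a procedure with bound $\alpha$ converges to a code for its $\Pi_1$ knowledge.

| What else the machine is required to know | Least $\alpha$ |
|---|---|
| Nothing about its factivity | $0$ |
| Its factivity, to $d$ levels | $d$ |
| Its factivity, to all levels | $\omega$ |
| Its factivity and the schema $\mathrm K\varphi\to\mathrm{KK}\varphi$ | $\varepsilon_0$ |

Every entry holds over every recursively enumerable (r.e.) generic background. The first row is essentially Alexander's theorem. The lower bounds strengthen Reinhardt's theorem, which excludes only $\alpha=0$. The last upper bound strengthens Carlson's theorem, which offers the machine no means of locating its code. The restriction to $\Pi_1$ knowledge is needed: for implications between $\Pi_1$ sentences, a machine that knows its factivity can know no such procedure at all (Proposition 22).

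The ordinal $\varepsilon_0$ has appeared in this subject before, as a tool. Carlson's proof stratifies knowledge along the ordinals and collapses the strata at multiples of $\varepsilon_0$. Alexander [2] obtained collapse at multiples of $\omega$ by dropping $\mathrm K\varphi\to\mathrm{KK}\varphi$ and weakening distribution. His theorem applies to *upgeneric* backgrounds, a narrower class which excludes the distribution schema; see [3] for further results by stratification. Theorem 9 exhibits a question for which the contrast between $\omega$ and $\varepsilon_0$ is independent of any method of proof.

We build machines by interpreting knowledge inside arithmetic. The construction borrows stratification from Carlson and self-correcting provability from Feferman [7]. It also uses the idea, due to Schmerl [16] and developed by Beklemishev [5], of trading reflection at one level of the arithmetical hierarchy for an $\omega$-power of iterations at the level below. Our finite lower bounds adapt the surprise-examination argument of Kritchman and Raz [12]. The bound $\varepsilon_0$ uses Shapiro's translation of intuitionistic arithmetic [17].

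Section 2 fixes the setting and Section 3 states the main theorem. Section 4 determines what generic theories can say. Section 5 constructs the machines and Section 6 proves the lower bounds. Section 7 discusses the results, and Appendix A proves two technical lemmas.

## 2 Preliminaries

**Definition 1.** *Formulas* are those of first-order arithmetic, with primitives $\neg,\wedge,\vee,\forall$, and with one further clause: if $\varphi$ is a formula, so is $\mathrm K\varphi$, with the same free variables. A formula without $\mathrm K$ is *arithmetical*. A *theory* is a set of sentences.

We write $T\vdash\varphi$ if $\varphi$ is derivable from $T$ and Peano arithmetic (PA) in classical logic with equality, where the logical axioms and induction extend to all formulas. We call $\varphi$ *valid* if $\emptyset\vdash\varphi$. ◀

There is no rule of necessitation. Terms may be substituted under $\mathrm K$, as in [17]; this is more liberal than Carlson's base logic and builds in the *assigned validity* of [2]. For arithmetical $T$ and $\varphi$, erasing $\mathrm K$ from derivations shows that $\vdash$ is ordinary provability in $\mathrm{PA}+T$.

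Put $\mathrm KT=\{\mathrm K\varphi:\varphi\in T\}$. A theory $T$ is *closed* if $\mathrm KT\subseteq T$, and $\mathrm{cl}(T)$ is the least closed theory including $T$. As usual, $W_e$ is the $e$th r.e. set.

**Definition 2.** The following theories consist of the universal closures of the indicated formulas.

- $\mathbf V$: $\mathrm K\varphi$, for $\varphi$ valid.
- $\mathbf K$: $\mathrm K(\varphi\to\psi)\to(\mathrm K\varphi\to\mathrm K\psi)$.
- $\mathbf T$: $\mathrm K\varphi\to\varphi$.
- $\mathbf{KK}$: $\mathrm K\varphi\to\mathrm{KK}\varphi$.
- $\mathbf M$: $\exists e\,\forall x\,(\mathrm K\varphi\leftrightarrow x\in W_e)$, for $e$ not free in $\varphi$. ("I am a machine.")

We put $\mathbf B=\mathrm{cl}(\mathbf V\cup\mathbf K)$. For $d\le\omega$ we put $\mathbf T^d=\{\mathrm K^j\theta:\theta\in\mathbf T,\ j<d\}$, so that $\mathbf T^0=\emptyset$ and $\mathbf T^1=\mathbf T$. ◀

The next lemma is proved in Appendix A. Its first part extends the simulated necessitation of [4].

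**Lemma 3.** *Let $C\supseteq\mathbf B$ be closed.*

1. *For every theory $Y$, if $C\cup Y\vdash\varphi$, then $C\cup\mathrm KY\vdash\mathrm K\varphi$.*
2. *$C\vdash\sigma\to\mathrm K\sigma$ for every $\Sigma_1$ formula $\sigma$.*
3. *$C\vdash(\forall y<z\;\mathrm K\varphi)\to\mathrm K\,\forall y<z\;\varphi$.*

We use primitive recursive functions through their $\Sigma_1$ definitions. By (2), it does not matter whether they are evaluated inside or outside $\mathrm K$.

**Definition 4.** The structure $\mathscr M_T$ interprets arithmetic in $\mathbb N$, evaluates quantifiers by substituting numerals, and makes a sentence $\mathrm K\varphi$ true just when $T\vdash\varphi$. A *knowing machine*, or simply a *machine*, is an r.e. theory $T$ with $\mathscr M_T\models T$. It *knows* $\varphi$ if $T\vdash\varphi$. It knows a theory if it knows each member. ◀

Since PA proves all true equations between closed terms, $\vdash$ preserves truth in $\mathscr M_T$. Hence everything a machine $T$ knows is true in $\mathscr M_T$, and so $\mathscr M_T\models\mathbf T$.

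An *S4 machine* is a machine that knows $\mathbf V\cup\mathbf K\cup\mathbf T\cup\mathbf{KK}$. The set of sentences it knows is closed, because $\mathbf{KK}$ is true in $\mathscr M_T$. By *Carlson's consistency theorem* we mean the statement that some S4 machine knows $\mathbf M$.

**Definition 5.** An r.e. theory $H$ is *generic* if $\mathscr M_{T'}\models H$ for every r.e. theory $T'\supseteq H$. It is *closed generic* if this holds for every closed r.e. theory $T'\supseteq H$. ◀

These are the r.e. first-order versions [2] of the notions in [4].

Ordinals below $\varepsilon_0$ are always coded by Cantor normal forms, and there is one further code for $\varepsilon_0$. We write $\mathrm{TI}(\varepsilon_0)$ for transfinite induction along this ordering for arithmetical formulas. For each fixed $\alpha<\varepsilon_0$, PA proves transfinite induction up to $\alpha$ [10].

## 3 A Formalization of Self-Identification

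**Definition 6.** Let $N(x)$ be a $\Pi_1$ formula expressing $x\notin W_x$, and let
$$\mathrm{Code}(e)\;:\equiv\;\forall x\,\bigl(\mathrm KN(x)\leftrightarrow x\in W_e\bigr).\qquad ◀$$

Every $\Pi_1$ sentence is, effectively and provably in PA, equivalent to an instance of $N$. Thus $\mathrm{Code}(e)$ says that $e$ is a program for the agent's $\Pi_1$ knowledge. A program for all of the agent's knowledge yields such an $e$.

**Lemma 7.** $\mathbf T\vdash\mathrm{Code}(e)\to\bigl(N(e)\wedge\neg\mathrm KN(e)\bigr)$.

*Proof.* From $\mathrm{Code}(e)$ we get $\neg N(e)\leftrightarrow\mathrm KN(e)$. Together with $\mathrm KN(e)\to N(e)$, this gives $N(e)$, and hence $\neg\mathrm KN(e)$. ∎

If $p$ stands for $e\in W_e$, the biconditional in this proof is the Knower axiom $p\leftrightarrow\mathrm K\neg p$ of [4]. To locate one's code is therefore to locate a Knower sentence.

**Definition 8.** Let $\alpha\le\varepsilon_0$. A primitive recursive function $g$ is an *$\alpha$-guesser* if there is a primitive recursive ordinal-valued function $h$, its *counter*, such that PA proves
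$$h(0)\le\alpha,\qquad h(s+1)\le h(s),\qquad g(s+1)\ne g(s)\to h(s+1)<h(s).$$
For any primitive recursive $g$, let
$$\mathrm{Id}(g)\;:\equiv\;\exists s\,\bigl((\forall t\ge s\;\,g(t)=g(s))\wedge\mathrm{Code}(g(s))\bigr).$$
This sentence reads, "The guesses converge to my code." For a theory $H$, put
$$H_g=\mathrm{cl}\bigl(H\cup\mathbf V\cup\mathbf K\cup\mathbf M\cup\{\mathrm{Id}(g)\}\bigr).\qquad ◀$$

Primitive recursiveness and provability in PA are harmless normalizations. Any computable procedure can be slowed down, and frozen if it is about to break the rules for its counter.

**Theorem 9 (The Threshold Theorem).** *Let $H$ be an r.e. generic theory, let $d\le\omega$, and let $\alpha\le\varepsilon_0$.*

- **(a)** *There are an $\alpha$-guesser $g$ and a machine that knows $H_g\cup\mathbf T^d$ if and only if $\alpha\ge d$.*
- **(b)** *There are an $\alpha$-guesser $g$ and an S4 machine that knows $H_g$ if and only if $\alpha=\varepsilon_0$.*

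*In the positive cases, $g$ can be chosen so that its first guess is correct and is never revised.*

The proof is completed in Section 6. We begin by removing the dependence on $H$.

## 4 Generic Theories and Mechanism

For a set $A$ of arithmetical sentences, let $G_A=\mathrm{cl}(\mathbf V\cup\mathbf K\cup\mathbf M\cup A)$. Every generic theory follows from a generic theory of this form.

**Theorem 10.**

1. *If $A$ is true and r.e., then $G_A$ is generic.*
2. *If $H$ is generic, then there is a true r.e. $A$ such that $G_A$ proves every member of $H$.*

*Proof.* (1) Let $T'\supseteq G_A$ be r.e. Then $\mathscr M_{T'}$ satisfies $A$. It satisfies $\mathbf V$ and $\mathbf K$ by the definition of $\vdash$, and $\mathbf M$ because the consequences of $T'$ are r.e. Any other member of $G_A$ is $\mathrm K\theta$ for some $\theta\in G_A\subseteq T'$, and so is true as well.

(2) Let $H+e$ be $H$ together with the sentences whose Gödel numbers lie in $W_e$. Let $\mathrm{Pr}_H$ and $\mathrm{Pr}_{H+e}$ be the natural $\Sigma_1$ formalizations of derivability from these theories. We write $\ulcorner\psi(\dot{\vec y})\urcorner$ for the Gödel number of the instance of $\psi$ at the numerals of $\vec y$.

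Given $\theta(\vec x)$, obtain the arithmetical formula $\theta^{[e]}$ by replacing each outermost subformula $\mathrm K\psi(\vec y)$ with $\mathrm{Pr}_{H+e}\ulcorner\psi(\dot{\vec y})\urcorner$. In $\mathbb N$, it expresses the truth of $\theta$ in $\mathscr M_{H+e}$. By genericity, every consequence of $H$ is true in every $\mathscr M_{H+e}$. So each sentence
$$a_\theta:\qquad\forall e\,\forall\vec x\,\bigl(\mathrm{Pr}_H\ulcorner\theta(\dot{\vec x})\urcorner\to\theta^{[e]}(\vec x)\bigr)$$
is true. Let $A$ be the set of these sentences. We prove, by induction on the nesting depth of $\mathrm K$ in $\theta$, that
$$G_A\vdash\mathrm{Pr}_H\ulcorner\theta(\dot{\vec x})\urcorner\to\theta(\vec x).\tag{$*$}$$
This suffices, since PA proves $\mathrm{Pr}_H\ulcorner\theta\urcorner$ for $\theta\in H$. By Lemma 3(1) and (2), $(*)$ for a given $\theta$ implies
$$G_A\vdash\mathrm{Pr}_H\ulcorner\theta(\dot{\vec x})\urcorner\to\mathrm K\theta(\vec x).\tag{$**$}$$

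**Basis Step.** If $\theta$ is arithmetical, then $\theta^{[e]}$ is $\theta$, and $(*)$ follows from $a_\theta$.

**Inductive Step.** Let $\mathrm K\psi_1(\vec y_1),\dots,\mathrm K\psi_r(\vec y_r)$ be the outermost modal subformulas of $\theta$. Using injective polynomial tupling, put
$$\chi(z):\equiv\bigwedge_i\forall\vec y_i\,\bigl(z=\langle i,\vec y_i\rangle\to\psi_i(\vec y_i)\bigr),\qquad
\eta(c,z):\equiv\bigl(\forall w\in c\;\chi(w)\bigr)\to\chi(z),$$
where $c$ codes a finite set. Both formulas have smaller depth than $\theta$, and $\chi(\langle i,\vec y_i\rangle)\leftrightarrow\psi_i(\vec y_i)$ is valid.

Reason in $G_A$. By $\mathbf M$, there is an $e$ with $W_e=\{\ulcorner\chi(\dot z)\urcorner:\mathrm K\chi(z)\}$. We claim that, for all $z$,
$$\mathrm K\chi(z)\leftrightarrow\mathrm{Pr}_{H+e}\ulcorner\chi(\dot z)\urcorner.$$
The forward direction is immediate. Conversely, a derivation uses only finitely many members of $W_e$. So there is a $c$ such that $\mathrm K\chi(w)$ for all $w\in c$, and $\mathrm{Pr}_H\ulcorner\eta(\dot c,\dot z)\urcorner$. By $(**)$ for $\eta$, we have $\mathrm K\eta(c,z)$. By Lemma 3(2) and (3), we have $\mathrm K\,\forall w\in c\;\chi(w)$. Hence $\mathrm K\chi(z)$, proving the claim.

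It follows that $\mathrm K\psi_i(\vec y_i)\leftrightarrow\mathrm{Pr}_{H+e}\ulcorner\psi_i(\dot{\vec y}_i)\urcorner$ for each $i$ and all $\vec y_i$. Thus $\theta\leftrightarrow\theta^{[e]}$, and $a_\theta$ gives $(*)$. ∎

Alexander and Pedersen suggest generalizing Carlson's theorem by means of closed generic theories. No such generalization can cover all of them.

**Proposition 11.** *There is a closed generic theory $H$ such that no machine knows $H\cup\mathbf T$.*

*Proof.* Let $\mathbf L$ be Löb's schema $\mathrm K(\mathrm K\varphi\to\varphi)\to\mathrm K\varphi$, and let $H=\mathrm{cl}(\mathbf V\cup\mathbf K\cup\mathbf L)$. Suppose $T'\supseteq H$ is closed and $T'\vdash\mathrm K\varphi\to\varphi$. Lemma 3(1) and $\mathbf L$ give $T'\vdash\mathrm K\varphi$, whence $T'\vdash\varphi$. So $\mathscr M_{T'}\models\mathbf L$. The rest of $H$ is true as in Theorem 10(1).

If a machine $T$ knew $H\cup\mathbf T$, then $\mathscr M_T$ would satisfy both $\mathbf L$ and $\mathrm K(\mathrm K(0=1)\to 0=1)$. Then $T$ would know $0=1$. ∎

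## 5 Two Consistency Statements over Generic Backgrounds

In this section, arithmetical theories are taken to contain the axioms of PA. Let $\Pi_0=\Delta_0$, and let $\Pi_{n+1}$ be the closure under $\wedge,\vee,\forall$ of the Boolean combinations of $\Pi_n$ formulas. Let $\mathrm{Tr}_n$ be the usual $\Pi_{n+1}$ truth predicate for $\Pi_{n+1}$ sentences. Let $\Box$ denote provability in $\mathrm I\Sigma_1$. We identify sentences with their Gödel numbers.

We use provable $\Sigma_1$-completeness, the Tarski conditions for $\mathrm{Tr}_n$, and two further standard facts [11]. For each $n$, PA proves that for all $\Pi_{n+1}$ sentences $\sigma$ and $\tau$:

- $\Box(\sigma\leftrightarrow\mathrm{Tr}_n(\sigma))$;
- (*reflection*) if $\Box(\tau\to\sigma)$ and $\tau$ is true, then $\sigma$ is true.

Both of our machines come from the following device.

**Definition 12.** Let $U_0\subseteq U$ be true r.e. arithmetical theories. Given a computable sequence of arithmetical formulas $X_n(\tau)$, put
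$$k_n(\sigma):\equiv\exists\tau_0\cdots\exists\tau_n\,\Bigl(\bigwedge_{i\le n}X_i(\tau_i)\wedge\Box(\tau_0\wedge\dots\wedge\tau_n\to\sigma)\Bigr).$$
The sequence is a *ladder for* $(U_0,U)$ if the following hold.

- **(L1)** For each $n$, $U_0$ proves: $X_n$ is a nonempty set of $\Pi_{n+1}$ sentences; any two members are $\Box$-provably implied by a single member; and $X_n=W_e$ for some $e$.
- **(L2)** For each $n$, $U_0$ proves: if $\tau\in X_n$, $\tau'\in X_{n+1}$, $\sigma\in\Pi_{n+1}$ and $\Box(\tau\wedge\tau'\to\sigma)$, then $\Box(\tau''\to\sigma)$ for some $\tau''\in X_n$.
- **(L3)** For each axiom $u$ of $U_0$, there is an $n$ with $U_0\vdash k_n(u)$.
- **(L4)** The sentences which in $\mathbb N$ satisfy some $X_n$ axiomatize $U$ over $\mathrm I\Sigma_1$.

For an arithmetical formula $\psi(\vec x)$, let $\mathsf k\psi$ be $k_n\ulcorner\psi(\dot{\vec x})\urcorner$, where $n$ is least with $\psi\in\Pi_{n+1}$. Define a translation $\varphi\mapsto\varphi^*$ into arithmetic by fixing atomic formulas, commuting with connectives and quantifiers, and setting $(\mathrm K\varphi)^*=\mathsf k(\varphi^*)$. ◀

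No single predicate interprets $\mathrm K$, so the translation cannot be diagonalized against. Condition (L2) makes the different predicates agree wherever they need to. The next lemma is proved in Appendix A.

**Lemma 13.** *Given a ladder for $(U_0,U)$, let $T_0$ and $T$ be the sets of sentences $\varphi$ such that $U_0\vdash\varphi^*$ and $U\vdash\varphi^*$, respectively.*

1. *For every arithmetical $\psi$ and every $m$, $U_0\vdash k_m\ulcorner\psi(\dot{\vec x})\urcorner\to\mathsf k\psi$.*
2. *$T_0$ is closed, contains every sentence it proves, and includes $U_0\cup\mathbf V\cup\mathbf K\cup\mathbf M$.*
3. *$T$ is a machine, and the arithmetical sentences it knows are exactly the theorems of $U$.*

**Theorem 14.** *Let $H$ be generic and let $d\le\omega$. There are a $d$-guesser $g$, constant in $\mathbb N$, and a machine that knows $H_g\cup\mathbf T^d$.*

*Proof.* Let $U_0=\mathrm{PA}\cup A$, with $A$ as in Theorem 10(2). Form the uniform reflection progression [8]
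$$U_{j+1}=U_j\cup\{S_n(j):n\in\mathbb N\},\qquad U_\omega=\bigcup_jU_j,$$
where $S_n(j)$ says that every $\Pi_{n+1}$ theorem of $U_j$ is true. These theories are true and uniformly r.e., and PA proves that they increase with $j$. Put $U=U_d$. Within arithmetic, define
$$J_n=\{0\}\cup\{j<\omega:j\le d\text{ and }S_n(j)\},$$
and let $X_n$ consist of the $\Pi_{n+1}$ sentences provable in $U_j$ for some $j\in J_n$.

**The ladder.** Provably in PA, $J_n$ is an initial segment and $J_{n+1}\subseteq J_n$. Either $J_n$ has a greatest element or it contains every number. In both cases $X_n$ is r.e., and it is closed under conjunction. This gives (L1). In (L2), $\tau$ and $\tau'$ are theorems of a common $U_j$ with $j\in J_n$, so we may take $\tau''=\sigma$. Condition (L3) holds because $0\in J_n$, and (L4) because every $U_j$ is true.

**Factivity.** For each $n$, the theory $U_1$ proves that every member of $X_n$ is true. By reflection it proves $\mathsf k\psi\to\psi$ for each $\psi$, and so $U_1\vdash\theta^*$ for each $\theta\in\mathbf T$.

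For finite $j\le d$, the theory $U_{j+1}$ proves $j\in J_n$ for each $n$. Hence, for sentences $\psi$, if $U_j\vdash\psi$ then $U_{j+1}\vdash\mathsf k\psi$. By induction, $U_{j+1}\vdash(\mathrm K^j\theta)^*$ for $\theta\in\mathbf T$ and $j<d$. Thus the machine $T$ of Lemma 13 knows $\mathbf T^d$.

**The guesser.** Enumerate the proofs of the theories $U_j$. Let $h(s)$ be the minimum of $d$ and all numbers $\max(j-1,0)$ such that a contradiction in $U_j$ has appeared before stage $s$. For $\beta\le d$, let $f(\beta)$ be the canonical index of $\{x:U_\beta\vdash N(x)\}$. Then $g=f\circ h$ is a $d$-guesser, constant in $\mathbb N$.

Provably in PA, $S_0(j)$ is equivalent to the consistency of $U_j$. So PA proves that $h$ converges to $\sup J_0$, and that
$$\forall x\,\bigl(\mathsf kN(x)\leftrightarrow x\in W_{f(\sup J_0)}\bigr).$$
Hence $\mathrm{Id}(g)\in T_0$. By Lemma 13(2) and Theorem 10(2), $H_g\subseteq T_0\subseteq T$. ∎

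To obtain $\mathbf{KK}$ as well, we arrange that each member of $X_n$ proves its own membership in $X_n$.

**Theorem 15.** *Let $U$ be a true r.e. arithmetical theory containing $\mathrm{PA}+\mathrm{TI}(\varepsilon_0)$. There are an $\varepsilon_0$-guesser $g$, constant in $\mathbb N$, and an S4 machine that knows $\mathbf M$ and $\mathrm{Id}(g)$ and whose arithmetical knowledge consists exactly of the theorems of $U$.*

*Proof.* Enumerate the axioms of $U$ primitive recursively as $u_0,u_1,\dots$, padding with $0=0$ so that $u_n\in\Pi_{n+1}$. The variables $\beta,\gamma,\delta$ range over ordinals below $\varepsilon_0$.

We define formulas $R_n(\gamma)$, writing $\rho_n^\gamma$ for the instance of $R_n$ at the numeral of $\gamma$:
$$R_n(\gamma):\equiv\;u_n\wedge\forall\delta\,\forall\beta\,\forall\sigma\in\Pi_{n+1}\,\Bigl(\bigl[\delta+\omega^\beta\le\gamma\wedge\Box(\rho_n^\delta\wedge\rho_{n+1}^\beta\to\sigma)\bigr]\to\mathrm{Tr}_n(\sigma)\Bigr).$$
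The right side mentions only Gödel numbers of the sentences being defined, so the recursion theorem applies. In detail, let $R_n^z$ be the displayed formula with each $\rho_m^\xi$ replaced by the output of program $z$ on $(m,\xi)$. The map $(z,n,\gamma)\mapsto\ulcorner R_n^z(\dot\gamma)\urcorner$ is primitive recursive. Hence some $z$ computes $(n,\gamma)\mapsto\ulcorner R_n^z(\dot\gamma)\urcorner$, provably in $\mathrm I\Sigma_1$, and we take $R_n=R_n^z$. The bracketed antecedent is $\Sigma_1$. We write these formulas with its existential quantifiers moved to the front, so that $R_n$ is $\Pi_{n+1}$.

**Three facts.** For each $n$, $U$ proves the following.

- **(R1)** $R_n(0)$. Moreover, if $\gamma'\le\gamma$, then $R_n(\gamma)\to R_n(\gamma')$ and $\Box(\rho_n^\gamma\to\rho_n^{\gamma'})$.
- **(R2)** If $\sigma\in\Pi_{n+1}$ and $\Box(\rho_n^\delta\wedge\rho_{n+1}^\beta\to\sigma)$, then $\Box(\rho_n^{\delta+\omega^\beta}\to\sigma)$.
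- **(R3)** If $R_n(\delta)$ and $R_{n+1}(\beta)$, then $R_n(\delta+\omega^\beta)$.

Fact (R1) is immediate from the definition, since $\delta+\omega^\beta>0$. For (R2), the hypothesis is $\Sigma_1$ and so holds under $\Box$. This gives $\Box(\rho_n^{\delta+\omega^\beta}\to\mathrm{Tr}_n(\sigma))$, and the conclusion follows.

For (R3), assume $R_n(\delta)$ and $R_{n+1}(\beta)$. We prove $R_n(\gamma)$ for all $\gamma\le\delta+\omega^\beta$ by transfinite induction. The conjunct $u_n$ is an axiom. Suppose that $\xi=\delta'+\omega^{\beta'}\le\gamma$, that $\sigma\in\Pi_{n+1}$, and that $\Box(\rho_n^{\delta'}\wedge\rho_{n+1}^{\beta'}\to\sigma)$. We must show that $\sigma$ is true.

*Case 1:* $\xi\le\delta$. Then $R_n(\delta)$ gives $\mathrm{Tr}_n(\sigma)$.

*Case 2:* $\delta<\xi$. Then $\delta\le\delta'+\zeta$ for some $\zeta<\omega^{\beta'}$. If $\beta<\beta'$, it would follow that
$$\delta+\omega^\beta\le\delta'+\zeta+\omega^\beta<\xi,$$
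contrary to $\xi\le\gamma$. So $\beta'\le\beta$, and $R_{n+1}(\beta')$ holds by (R1). Since $\delta'<\gamma$, the induction hypothesis gives $R_n(\delta')$. Reflection now gives $\mathrm{Tr}_n(\sigma)$.

**The ladder.** Take $U_0=U$ and
$$X_n(\tau):\equiv\exists\gamma\,\bigl(\tau=\rho_n^\gamma\wedge R_n(\gamma)\bigr).$$
Within $U$, let $o_n$ be the least $\gamma$ with $\neg R_n(\gamma)$, or $\varepsilon_0$ if there is none. It exists by $\mathrm{TI}(\varepsilon_0)$. By (R1), $X_n=\{\rho_n^\gamma:\gamma<o_n\}$, and (L1) follows. Condition (L2) is the combination of (R2) and (R3). Condition (L3) holds because $U$ proves $\rho_n^0\in X_n$, and $\rho_n^0$ implies $u_n$.

For (L4), put $\gamma_0=0$ and $\gamma_{j+1}=\omega^{\gamma_j}$. By induction on $j$, carried out outside $U$, we have $U\vdash R_n(\gamma_j)$ for all $n$. The base is (R1), and the step is (R3) with $\delta=0$. The $\gamma_j$ are cofinal in $\varepsilon_0$, so $U$ proves each sentence $\rho_n^\gamma$. All these sentences are therefore true, and together they imply every $u_n$. This proves (L4).

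Let $T=T_0$ be the machine given by Lemma 13.

**Factivity.** For each $n$, $U$ proves that all members of $X_n$ are true. By reflection, $U\vdash\mathsf k\psi\to\psi$ for each $\psi$. So $T$ knows $\mathbf T$.

**Introspection.** Reason in $U$, and suppose that $\mathsf k\psi(\vec x)$ holds with witnesses $\tau_i=\rho_i^{\delta_i}$ for $i\le n$. The sentence $\tau_i$ is $R_i$ at the numeral of $\delta_i$, and the equation $\tau_i=\rho_i^{\delta_i}$ is a $\Sigma_1$ fact. Hence $\Box(\tau_i\to X_i(\ulcorner\tau_i\urcorner))$. The $\Sigma_1$ fact $\Box(\bigwedge_i\tau_i\to\psi(\dot{\vec x}))$ also holds under $\Box$. Therefore
$$\Box\Bigl(\bigwedge_{i\le n}\tau_i\to(\mathsf k\psi)(\dot{\vec x})\Bigr).$$
So the same witnesses establish $k_n\ulcorner(\mathsf k\psi)(\dot{\vec x})\urcorner$, and Lemma 13(1) gives $\mathsf k\mathsf k\psi$. Thus $T$ knows $\mathbf{KK}$.

**The guesser.** The formula $\neg R_0(\gamma)$ is equivalent to a $\Sigma_1$ formula. Let $h(s)$ be the least $\gamma$ such that the code of $\gamma$ and a witness to $\neg R_0(\gamma)$ both lie below $s$. If there is none, let $h(s)=\varepsilon_0$. For $\xi\le\varepsilon_0$, let $f(\xi)$ be the canonical index of
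$$\{x:\exists\gamma<\xi\;\,\Box(\rho_0^\gamma\to N(\dot x))\}.$$
Then $g=f\circ h$ is an $\varepsilon_0$-guesser. It is constant in $\mathbb N$, where every $\rho_0^\gamma$ is true. The theory $U$ proves that $h$ converges to $o_0$, and that $\forall x\,(\mathsf kN(x)\leftrightarrow x\in W_{f(o_0)})$. So $T$ knows $\mathrm{Id}(g)$. ∎

**Corollary 16.** *For every generic $H$ there are an $\varepsilon_0$-guesser $g$, constant in $\mathbb N$, and an S4 machine that knows $H_g$. In particular, Carlson's consistency theorem holds over every r.e. generic background.*

*Proof.* Apply Theorem 15 to $\mathrm{PA}+\mathrm{TI}(\varepsilon_0)+A$, with $A$ as in Theorem 10(2). The knowledge of the resulting machine is closed. So it includes $G_A$, hence $H$, and hence $H_g$. ∎

## 6 Negative Results about Self-Identification

The results of this section need neither $H$ nor $\mathbf M$. We start with the finite bounds, where each level of knowledge of factivity pays for one round of backward elimination, as in [12].

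**Lemma 17.** *Let $C\supseteq\mathbf B$ be closed. Let $P_0,P_1,\dots$ be arithmetical sentences such that $P_0$ is valid and $C\cup\mathbf T\vdash\mathrm KP_j\to P_{j+1}$ for every $j$. If $d<\omega$ and some machine knows $C\cup\mathbf T^d$, then $P_{d+1}$ is true.*

*Proof.* We show by induction that $C\cup\mathbf T^j\vdash P_j$. The case $j=0$ is assumed. Given the claim for $j$, Lemma 3(1) yields $C\cup\mathrm K\mathbf T^j\vdash\mathrm KP_j$, and so $C\cup\mathbf T^{j+1}\vdash P_{j+1}$.

If a machine $T$ knows $C\cup\mathbf T^d$, then $\mathscr M_T$ satisfies $C$, $\mathbf T$ and $\mathrm K\mathbf T^d$. It therefore satisfies $C\cup\mathbf T^{d+1}$, and hence $P_{d+1}$. ∎

**Theorem 18.** *Let $d<\omega$, and let $T$ be a machine that knows $\mathbf B\cup\mathbf T^d$.*

1. *If $T$ knows $\mathrm{cl}\{\mathrm{Id}(g)\}$ for an $\alpha$-guesser $g$, then $\alpha\ge d$.*
2. *If $T$ knows $\mathrm{cl}\{\mathrm{Code}(e_1)\vee\dots\vee\mathrm{Code}(e_m)\}$ for numerals $e_1,\dots,e_m$, then $m>d$.*

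*Proof.* In each part, let $C$ be the union of $\mathbf B$ and the indicated closure.

(1) Let $h$ be the counter of $g$. Let $P_0$ be $0=0$, and let
$$P_{j+1}:\equiv\forall s\,\bigl(h(s)>j\vee(h(s)=j\wedge N(g(s)))\bigr).$$
Reason in $C\cup\mathbf T$ and assume $\mathrm KP_j$. Observe that if $h$ attains its minimum at $s$, then $g$ is constant from $s$ on, so that $\mathrm{Code}(g(s))$ by $\mathrm{Id}(g)$.

We first show that $h(s)\ge j$ for all $s$. This is trivial if $j=0$. If $j>0$, then $P_j$ holds by $\mathbf T$, so $h$ never falls below $j-1$. Suppose $h(s)=j-1$. Then $\mathrm{Code}(g(s))$. But the equation $h(s)=j-1$ is known by Lemma 3(2), so $\mathrm KP_j$ yields $\mathrm KN(g(s))$. This contradicts Lemma 7.

Now if $h(s)=j$, then $\mathrm{Code}(g(s))$, and so $N(g(s))$ by Lemma 7. Thus $P_{j+1}$ holds. By Lemma 17, $P_{d+1}$ is true, whence $\alpha\ge h(0)\ge d$.

(2) Let $P_j$ say that $N(e_i)$ holds for at least $j$ indices $i$. Reason in $C\cup\mathbf T$, and assume $\mathrm KP_j$ and $\neg P_{j+1}$. Then $N(e_i)$ holds for exactly $j$ indices. Each $N(e_i)$ that fails is known to fail, by Lemma 3(2). Since $P_j$ is known, each one that holds is known to hold. This contradicts Lemma 7 for an $i$ with $\mathrm{Code}(e_i)$. So Lemma 17 applies, and $d+1\le m$. ∎

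Part (2) is also sharp. For finite $d$, the machine of Theorem 14 knows at every level that one of $f(0),\dots,f(d)$ is its code.

We turn to S4 machines.

**Lemma 19.** *Let $\pi(s)$ be a $\Pi_1$ formula such that $\mathrm{PA}\vdash\exists s\,\pi(s)$. Then no S4 machine knows $\forall s\,\neg\mathrm K\pi(s)$.*

*Proof.* Let $C$ be the set of sentences known by an S4 machine. It is consistent and closed. By the Matiyasevich theorem, which is provable in PA [11], we may assume that $\pi$ has the form $\forall\vec y\,\neg(t=t')$.

For a formula $\psi$ built from equations by $\neg,\wedge,\forall$, let $\psi^\circ$ result from prefixing $\mathrm K$ to every subformula beginning with $\neg$ or $\forall$. We use two published facts.

- If PA proves such a $\psi$, then so does Heyting arithmetic (Gödel and Gentzen; see [18]).
- If Heyting arithmetic proves $\psi$, then Epistemic Arithmetic, here $\mathrm{cl}(\mathbf V\cup\mathbf K\cup\mathbf T\cup\mathbf{KK})$, proves $\psi^\circ$ [17].

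The usual translation also puts $\mathrm K$ before equations and conjuncts. This makes no difference, by Lemma 3(2), $\mathbf T$ and $\mathbf{KK}$.

Applying these facts to $\neg\forall s\,\neg\pi(s)$, and then using $\mathbf T$, we obtain
$$C\vdash\neg\mathrm K\,\forall s\,\mathrm K\neg\pi^\circ(s).$$
By $\mathbf T$ we have $C\vdash\pi^\circ\to\pi$. Since $\pi^\circ$ begins with $\mathrm K$, Lemma 3(1) and $\mathbf{KK}$ give $C\vdash\pi^\circ\to\mathrm K\pi$.

If $C\vdash\forall s\,\neg\mathrm K\pi(s)$, it follows that $C\vdash\neg\pi^\circ(s)$. Two applications of Lemma 3(1) then give $C\vdash\mathrm K\,\forall s\,\mathrm K\neg\pi^\circ(s)$, contradicting the consistency of $C$. ∎

The first part of the next theorem makes no mention of ordinal notations, and it rules out even converging to an upper bound. The second part rules out placing oneself anywhere in a short hierarchy.

**Theorem 20.** *Let $g$ and $f$ be primitive recursive.*

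1. *If PA proves that $g$ is eventually constant, then no S4 machine knows*
$$\exists s\,\bigl((\forall t\ge s\;\,g(t)=g(s))\wedge\exists e\le g(s)\;\mathrm{Code}(e)\bigr).$$
2. *If $\alpha<\varepsilon_0$, then no S4 machine knows*
$$\bigl(\forall\beta'\le\beta\le\alpha\;\,W_{f(\beta')}\subseteq W_{f(\beta)}\bigr)\wedge\exists\beta\le\alpha\;\mathrm{Code}(f(\beta)).$$

*Proof.* In each part, suppose an S4 machine knows the displayed sentence. We find a $\Pi_1$ formula $\pi$ with $\mathrm{PA}\vdash\exists s\,\pi(s)$ such that the machine knows $\forall s\,\neg\mathrm K\pi(s)$. This contradicts Lemma 19.

(1) Let $\pi(s)$ say that $g$ is constant from $s$ on, and that for every $e\le g(s)$, if $e\in W_e$ then this has a witness below $s$. PA proves $\exists s\,\pi(s)$, since it proves that $g$ has a limit and that finitely many witnesses can be bounded.

Reason from the machine's knowledge, assuming $\mathrm K\pi(s)$. Then $\pi(s)$ holds, so $g(s)$ is the limit of $g$, and $\mathrm{Code}(e)$ holds for some $e\le g(s)$. By Lemma 7, $N(e)$. Thus $e\le g(s)$, and no witness to $e\in W_e$ lies below $s$. These decidable facts are known, by Lemma 3(2). With $\mathrm K\pi(s)$ they yield $\mathrm KN(e)$, contrary to Lemma 7.

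(2) Call $e$ *unsound* if some $x\in W_e$ satisfies $x\in W_x$, and *sound* otherwise. Unsoundness is $\Sigma_1$. If $e$ is sound then $N(e)$, and $\mathbf T$ proves that $\mathrm{Code}(e)$ implies the soundness of $e$.

Let $\pi(s)$ say that whenever $\beta\le\alpha$ and $f(\beta)$ is unsound, there is a $\beta'\le\beta$ such that the code of $\beta'$ and a witness to the unsoundness of $f(\beta')$ both lie below $s$. PA proves that if any such $\beta$ exists then there is a least one. Hence it proves $\exists s\,\pi(s)$.

Reason from the machine's knowledge, assuming $\mathrm K\pi(s)$. Choose $\beta\le\alpha$ with $\mathrm{Code}(f(\beta))$. Then $f(\beta)$ is sound, and by the inclusions so is $f(\beta')$ for every $\beta'\le\beta$. It is thus a decidable, hence known, fact that $\beta\le\alpha$ and that no $\beta'$ and witness as above lie below $s$. With $\mathrm K\pi(s)$, it follows that $f(\beta)$ is known to be sound. Hence $\mathrm KN(f(\beta))$, contrary to Lemma 7. ∎

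Part (2) is sharp as well. The machine of Theorem 15 knows the displayed sentence for $\alpha=\varepsilon_0$ and the function $f$ defined there. Taking $g$ constant in part (1) gives the following.

**Corollary 21.** *For no number $b$ does an S4 machine know $\exists e\le b\;\mathrm{Code}(e)$.*

*Proof of Theorem 9.* A $\beta$-guesser is an $\alpha$-guesser whenever $\beta\le\alpha$. So the positive claims follow from Theorem 14 and Corollary 16. In both, the guesser is constant, and its value is correct because $\mathrm{Id}(g)$ is known and therefore true.

Necessity in (a) is Theorem 18(1), applied to every finite $d'\le d$. For necessity in (b), let $g$ be an $\alpha$-guesser with $\alpha<\varepsilon_0$. By transfinite induction up to $\alpha+1$, PA proves that the counter of $g$ attains a minimum, and hence that $g$ is eventually constant. By Theorem 20(1), no S4 machine knows $\mathrm{Id}(g)$. ∎

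Finally, we explain why the positive results concern $\Pi_1$ knowledge. The following is a version of Penrose's second argument [13]. Let
$$\mathrm{Code}'(e):\equiv\forall x\,\forall y\,\bigl(\mathrm K(N(y)\to N(x))\leftrightarrow\langle x,y\rangle\in W_e\bigr),$$
and let $\mathrm{Id}'(g)$ be $\mathrm{Id}(g)$ with $\mathrm{Code}'$ in place of $\mathrm{Code}$.

**Proposition 22.** *For no primitive recursive $g$ does a machine know $\mathbf T\cup\{\mathrm{Id}'(g)\}$.*

*Proof.* Suppose $T$ does. Then $\mathrm{Id}'(g)$ is true in $\mathscr M_T$. So $g$ has a constant value $e$ from some stage $s$ on, and $\mathscr M_T\models\mathrm{Code}'(e)$. Choose $b$, and then $a$, so that PA proves
$$N(b)\leftrightarrow\forall t\ge s\;\,g(t)=e,\qquad a\in W_a\leftrightarrow\langle a,b\rangle\in W_e.$$
Then $T\vdash N(b)\to\mathrm{Code}'(e)$. Hence $T$ proves that $N(b)\wedge\neg N(a)$ implies $\mathrm K(N(b)\to N(a))$. By $\mathbf T$, it follows that $T\vdash N(b)\to N(a)$.

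Since $\mathrm{Code}'(e)$ is true in $\mathscr M_T$, we get $\langle a,b\rangle\in W_e$, so $N(a)$ is false. But $N(b)$ is true. Thus $T$ knows a false sentence, which is impossible. ∎

## 7 Discussion

Carlson's theorem offers a reply to Gödelian arguments against mechanism: an ideal reasoner may know that it is a machine, so long as it does not know which. Corollary 21 limits that reply. A mechanist whose grounds supply a numerical bound, such as a bound on the information held in a brain, cannot suppose that an S4 reasoner knows those grounds.

Theorem 15 strengthens the reply in another direction. An S4 machine may have the correct program for its $\Pi_1$ knowledge in hand, as the first guess of a method which it knows will succeed. It must only leave room for revisions that never in fact occur, and $\varepsilon_0$ measures exactly how much room.

The threshold does not grow with the machine's mathematical knowledge. Transfinite induction along any primitive recursive well-ordering, even for formulas containing $\mathrm K$, is true in every $\mathscr M_T$ and so is generic. By Theorem 9, knowing it leaves the threshold at $\varepsilon_0$. The step from $\omega$ to $\varepsilon_0$ is the cost of knowing $\mathbf{KK}$.

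Two questions remain. First, which thresholds between $\omega$ and $\varepsilon_0$ arise when $\mathbf{KK}$ is known only for formulas of bounded depth? Second, which theories can be the arithmetical knowledge of an S4 machine that knows $\mathrm{Id}(g)$ for some $g$? By Theorem 20(1), PA cannot. By Theorem 15, every true r.e. extension of $\mathrm{PA}+\mathrm{TI}(\varepsilon_0)$ can.

## A Proofs

*Proof of Lemma 3.* (1) There are $\theta_1,\dots,\theta_n\in C\cup Y$ such that $\theta_1\to(\cdots\to(\theta_n\to\varphi))$ is valid. By $\mathbf V$ and $\mathbf K$, the theory $C$ proves $\mathrm K\theta_1\to(\cdots\to(\mathrm K\theta_n\to\mathrm K\varphi))$. Each $\mathrm K\theta_i$ belongs to $C\cup\mathrm KY$.

(2) By $\mathbf V$ and $\mathbf K$, formulas equivalent in PA are interchangeable under $\mathrm K$. So by the Matiyasevich theorem in PA [11], we may take $\sigma$ to be $\exists\vec y\,(t=t')$. From $\mathrm K(t=t)$ and the equality axioms we get $t=t'\to\mathrm K(t=t')$. Since $t=t'\to\sigma$ is valid, $C\vdash t=t'\to\mathrm K\sigma$. The variables $\vec y$ are not free in $\mathrm K\sigma$, so $C\vdash\sigma\to\mathrm K\sigma$.

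(3) Use induction on $z$ within $C$. For $z=0$, the formula $\forall y<0\;\varphi$ is valid. For the step, $\forall y<z+1\;\varphi$ follows validly from $\forall y<z\;\varphi$ and the instance of $\varphi$ at $z$. Apply $\mathbf V$ and $\mathbf K$. ∎

*Proof of Lemma 13.* (1) Reason in $U_0$. Since $X_{n+1}$ is nonempty, $k_n(\sigma)$ implies $k_{n+1}(\sigma)$.

Conversely, let $\sigma\in\Pi_{n+1}$, and let $\tau_0,\dots,\tau_{n+1}$ witness $k_{n+1}(\sigma)$. Let $\sigma'$ be $\tau_0\wedge\dots\wedge\tau_{n-1}\to\sigma$, or simply $\sigma$ if $n=0$. The antecedent is $\Pi_n$, so $\sigma'\in\Pi_{n+1}$, and we have $\Box(\tau_n\wedge\tau_{n+1}\to\sigma')$. By (L2), $\Box(\tau''\to\sigma')$ for some $\tau''\in X_n$. Hence $k_n(\sigma)$.

Thus, for each $m\ge n$, the predicates $k_m$ and $k_n$ provably agree on $\Pi_{n+1}$ sentences. For $m<n$, $k_m$ implies $k_n$. This proves (1).

(2) By (L1), $U_0$ proves that each $k_m$ holds of all $\Box$-provable sentences and is closed under modus ponens. By what was just shown, any finitely many formulas $\mathsf k\psi$ may be rewritten using one common $k_m$. We obtain four facts, where $\psi(x|t)$ denotes substitution of a term.

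- **(i)** $U_0\vdash\mathsf k(\psi\to\psi')\to(\mathsf k\psi\to\mathsf k\psi')$.
- **(ii)** If $U_0\vdash\psi$, then $U_0\vdash\mathsf k\psi$. Indeed, the universal closure of $\psi$ follows logically from finitely many axioms of $U_0$. By (L3), for large $m$, $U_0$ proves that $k_m$ holds of this closure, and hence of all its numerical instances.
- **(iii)** $U_0\vdash(\mathsf k\psi)(x|t)\leftrightarrow\mathsf k(\psi(x|t))$. This holds because PA proves that every true equation between closed terms is $\Box$-provable.
- **(iv)** $U_0\vdash\exists e\,\forall x\,(\mathsf k\psi\leftrightarrow x\in W_e)$. Indeed, replacing each $X_i$ by a set $W_{e_i}$ given by (L1) turns $\mathsf k\psi$ into a $\Sigma_1$ formula with parameters.

By (i)–(iii) and induction on $\varphi$,
$$U_0\vdash(\varphi(x|t))^*\leftrightarrow\varphi^*(x|t).\tag{$\dagger$}$$
The translation preserves free variables and commutes with the logical operations. By $(\dagger)$, it sends logical axioms and induction axioms to theorems of $U_0$. Consequently, if $Y\vdash\varphi$, then $\varphi^*$ follows from $U_0$ and the translations of the members of $Y$. So each of $T_0$ and $T$ contains every sentence it proves.

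In particular, $U_0\vdash\varphi^*$ for valid $\varphi$, and (ii) gives $\mathbf V\subseteq T_0$. Fact (ii) also shows that $T_0$ is closed. Facts (i) and (iv) give $\mathbf K\cup\mathbf M\subseteq T_0$. The translation fixes arithmetical formulas, so $U_0\subseteq T_0$.

(3) The theory $T$ is r.e., and its arithmetical members are exactly the theorems of $U$. Since $U_0$ is true, the statements proved in it above hold in $\mathbb N$. With (L4), they show that for every arithmetical sentence $\psi$,
$$\mathbb N\models\mathsf k\psi\iff\mathbb N\models k_m(\psi)\text{ for some }m\iff U\vdash\psi.$$

We now prove, by induction on the number of logical symbols in a sentence $\varphi$, that $\mathscr M_T\models\varphi$ if and only if $\mathbb N\models\varphi^*$. Atomic sentences and connectives are immediate, and the quantifier step follows from $(\dagger)$. For the remaining case,
$$\mathscr M_T\models\mathrm K\varphi\iff T\vdash\varphi\iff U\vdash\varphi^*\iff\mathbb N\models\mathsf k(\varphi^*).$$
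If $\varphi\in T$, then $\varphi^*$ is a theorem of the true theory $U$. Hence $\mathscr M_T\models T$. ∎
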